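\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{cite,booktabs,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{algorithm}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\DS}{\mathbb{D}}
\newcommand{\ball}{\mathbf{B}}

\begin{document}

\title{A short convergence proof for Anderson acceleration
  with H\"older continuous derivatives}
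\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Ling, Xiong and Liang proved that Anderson acceleration of any depth converges
  R-linearly, with an explicit radius and an explicit factor, for contractions
  whose Jacobian is H\"older continuous.
  We give a short, self-contained proof of their theorem.
  The idea is to measure the error in the norm weighted by the Jacobian at the solution,
  as one does for inexact Newton methods.
  The required recurrence then follows from a one-line identity,
  with no lower bound for the residual and no Taylor expansion outside the current window.
  The same argument removes the condition number from the theorem,
  bounds the asymptotic factor independently of the depth,
  and extends to mixing coefficients with an arbitrarily large bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the solution of the nonlinear system
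\begin{equation}
  \label{eq:system}
  \f(\x) := \g(\x) - \x = \zero,
\end{equation}
where $\g$ is a continuously differentiable map from an open convex set
$\DS \subset \RS^n$ into $\RS^n$.
The fixed-point iteration $\x_{k+1} = \g(\x_k)$ uses only the latest value of $\g$.
Anderson acceleration \cite{Anderson1965} with depth $m$ keeps up to $m+1$ values
and mixes them with the weights that make the mixed residual smallest.
We state it in Algorithm \ref{alg:AA}, where each weight carries the index of its iterate.
The step $k=0$ gives $\x_1 = \g(\x_0)$.

\begin{algorithm}[ht]
  \caption{Anderson acceleration with depth $m$}
  \label{alg:AA}
  Start from $\x_0 \in \DS$ and repeat the following for $k = 0,1,2,\ldots$
  \begin{itemize}[leftmargin=4.5em,itemsep=0em,topsep=0.2em]
    \item[Step 1.] Form the window $W_k = \{\max\{0,k-m\},\ldots,k\}$.
    \item[Step 2.] Among all real weights with $\sum_{j \in W_k} \alpha_j^{(k)} = 1$,
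      take a minimizer of $\big\|\sum_{j \in W_k} \alpha_j^{(k)} \f(\x_j)\big\|$.
    \item[Step 3.] Put $\x_{k+1} = \sum_{j \in W_k} \alpha_j^{(k)} \g(\x_j)$.
  \end{itemize}
\end{algorithm}

Toth and Kelley \cite{TothK2015} proved local R-linear convergence for contractions
with a Lipschitz continuous Jacobian, assuming that the weights stay bounded.
Kelley \cite{Kelley2018} and Chen and Kelley \cite{ChenK2019} reworked the proof
and showed that continuous differentiability is enough.
The gain of the minimization step entered the analysis in
\cite{PollockRX2019,EvansPRX2020,PollockR2021}.
More recently, Bian and Li \cite{BianL2026} (for a globalized method)
and Lerman and Zhang \cite{LermanZ2026} (for capped weights) obtained rates
that require differentiability only at the solution.
Quartz, Liu and De Sterck \cite{QuartzLD2026} showed that for $m \geq 2$
no contraction factor, however small, guarantees global convergence.
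Ling, Xiong and Liang \cite[Theorem 3.1]{LingXL2025} gave a quantitative local theorem
for H\"older continuous Jacobians.
Its radius and its convergence factor are explicit, and the factor involves the gain.

The local proofs for bounded weights estimate the residual $\|\f(\x_{k+1})\|$ in one of two ways.
The first \cite{TothK2015,LermanZ2026} linearizes $\g$ about the solution
and bounds the remainders at the stored iterates and at $\x_{k+1}$.
The second \cite{Kelley2018,ChenK2019,LingXL2025,BianL2026} inserts the value of $\g$
at the averaged point $\z_k = \sum_j \alpha_j^{(k)} \x_j$
and bounds the remainders at the stored iterates and at $\z_k$.
In both cases a point outside the window has to be controlled,
and all the remainders have to be converted from errors back into residuals.

Our purpose is to prove the theorem of \cite{LingXL2025}, with its constants
and in an arbitrary norm, without either of these steps.
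We estimate $\|\f'(\x^*)(\x_k - \x^*)\|$ in place of the residual.
This is a norm of the error, so it controls the remainder directly.
Moreover, the linear map $\f'(\x^*)$ passes through the sum in Step 3, whereas $\f$ does not.
The individual ingredients are known.
The weighted norm is that of Dembo, Eisenstat and Steihaug \cite{DemboES1982}
for inexact Newton methods.
Identity \eqref{eq:identity} below is the residual expansion of Toth and Kelley \cite{TothK2015}
with the remainder at $\x_{k+1}$ taken off both sides.
The invariance of the ball and the closing scalar induction are as in \cite{LingXL2025},
and the latter is a discrete Halanay inequality \cite{LizF2002}.
Our contribution is the observation that, in the weighted norm, no other estimate is needed.

Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:conv} contains the theorem, its proof and two extensions.
Section \ref{sec:app} evaluates the resulting constants on an example from \cite{LingXL2025},
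and Section \ref{sec:concl} gives our conclusions.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the norm used in Algorithm \ref{alg:AA},
which may be any norm on $\RS^n$, and for the matrix norm it induces.
The condition number of a nonsingular matrix $J$ is $\kappa(J) = \|J\|\|J^{-1}\| \geq 1$.
The open ball of radius $r$ about $\x$ is $\ball(\x,r)$.
Any ball on which we make an assumption about $\g$ is understood to lie in $\DS$.

\begin{definition}
  The R-factor of a sequence $\x_k \to \x^*$ is $\limsup_{k\to\infty} \|\x_k - \x^*\|^{1/k}$.
  The convergence is R-linear if this number is less than $1$.
\end{definition}

\begin{definition}
  On a given ball, $\f'$ is H\"older continuous with exponent $\nu \in (0,1]$
  and constant $H_\nu > 0$ if
  $\|\f'(\x) - \f'(\y)\| \leq H_\nu \|\x - \y\|^\nu$ for all $\x,\y$ in the ball.
  The map $\g$ is contractive there with factor $\theta \in (0,1)$ if
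  $\|\g(\x) - \g(\y)\| \leq \theta \|\x - \y\|$ for all such $\x,\y$.
\end{definition}

Taking difference quotients shows that a contraction has $\|\g'(\x)\| \leq \theta$ on the ball.

The optimization gain $\eta_k$ of \cite{PollockRX2019} is given by
\begin{equation}
  \label{eq:gain}
  \Big\|\sum_{j \in W_k} \alpha_j^{(k)} \f(\x_j)\Big\| = \eta_k \|\f(\x_k)\|,
\end{equation}
with $\eta_k = 0$ if $\f(\x_k) = \zero$.
Step 2 may put all the weight on $\x_k$, so $\eta_k \leq 1$.
We let $\bar\eta$ be any number with $\sup_{k \geq 1} \eta_k \leq \bar\eta \leq 1$.
This covers the choice $\bar\eta = \sup_k \eta_k$ of \cite{LingXL2025},
whether or not the unaccelerated step $k=0$ is counted.

The convergence factor is defined by the equation
\begin{equation}
  \label{eq:q}
  q^{m+1} = \tau q^m + \zeta, \qquad \text{where } \tau \geq 0 \text{ and } 0 < \zeta < 1 - \tau.
\end{equation}
The function $t^m(t - \tau)$ is nonpositive for $0 < t \leq \tau$,
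increases strictly from $0$ for $t \geq \tau$, and equals $1 - \tau$ at $t = 1$.
Hence \eqref{eq:q} has exactly one positive root $q$, and $\tau < q < 1$.
In particular, $q$ is the unique root in $\big(m\tau/(m+1),1\big)$,
which is how it is specified in \cite{LingXL2025}.

\section{Convergence results}
\label{sec:conv}

\subsection{Local convergence}

The following statement is Theorem 3.1 of \cite{LingXL2025},
together with the error estimate in Corollary 3.1 there.

\begin{theorem}
  \label{th:main}
  Let $\x^*$ solve \eqref{eq:system} and let $J := \f'(\x^*)$ be nonsingular.
  Run Algorithm $\ref{alg:AA}$ from $\x_0 \neq \x^*$ under the following hypotheses:
  \begin{enumerate}[label=\textup{(\roman*)},itemsep=0em]
    \item $\sum_{j \in W_k} |\alpha_j^{(k)}| \leq M_\alpha$ at every step;
    \item $\f'$ is H\"older continuous with exponent $\nu$ and constant $H_\nu$
      on $\ball(\x^*,\hat r_\nu)$, for some
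      $0 < \hat r_\nu \leq r_\nu := (H_\nu \|J^{-1}\|)^{-1/\nu}$;
    \item $\g$ is contractive with factor $\theta$ on the same ball.
  \end{enumerate}
  Put $r := \hat r_\nu / M_\alpha$, $\tau := \theta\bar\eta$ and
  \begin{equation}
    \label{eq:zeta}
    \zeta := \frac{(2+\nu)^\nu}{\nu^{1+\nu}} \cdot \kappa(J)^\nu
      \cdot M_\alpha(1 + M_\alpha^\nu) \cdot H_\nu \|J^{-1}\| \|\x_0 - \x^*\|^\nu.
  \end{equation}
  If $\x_0 \in \ball(\x^*,r)$, $\theta M_\alpha \leq 1$ and $\zeta < 1 - \tau$,
  then the iterates remain in $\ball(\x^*,r)$ and converge R-linearly to $\x^*$, with
  \begin{equation}
    \label{eq:rate}
    \limsup_{k\to\infty} \left(\frac{\|\f(\x_k)\|}{\|\f(\x_0)\|}\right)^{1/k} \leq q
    \quad\text{and}\quad
    \limsup_{k\to\infty} \left(\frac{\|\x_k - \x^*\|}{\|\x_0 - \x^*\|}\right)^{1/k} \leq q,
  \end{equation}
  where $q < 1$ is the positive root of \eqref{eq:q}.
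\end{theorem}

\begin{proof}
  The weights sum to $1$, so $M_\alpha \geq 1$ and the algorithm commutes with translations.
  We may therefore take $\x^* = \zero$.
  As long as the iterates lie in $\ball(\zero,r)$, hypotheses (i) and (iii) give
  \begin{equation}
    \label{eq:ball}
    \|\x_{k+1}\| \leq \theta M_\alpha \max_{j \in W_k} \|\x_j\| \leq \max_{j \in W_k} \|\x_j\|.
  \end{equation}
  Hence $\|\x_k\| \leq \|\x_0\| < r$ for all $k$.

  Let $A := \g'(\zero) = J + I$ and
  \[
    \p(\x) := \g(\x) - A\x = \f(\x) - J\x, \qquad
    d_k := \|J\x_k\|, \qquad
    \varepsilon := H_\nu \|J^{-1}\| \|\x_0\|^\nu.
  \]
  Since $\p(\zero) = \zero$ and $\p'(\x) = \f'(\x) - \f'(\zero)$,
  the mean value inequality and (ii) give
  \begin{equation}
    \label{eq:remainder}
    \|\p(\x_k)\| \leq H_\nu \|\x_k\|^{1+\nu} \leq \varepsilon d_k,
    \qquad\text{and so}\qquad \|\f(\x_k)\| \leq (1 + \varepsilon) d_k.
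  \end{equation}
  Now $J\g(\x) = A\g(\x) - \g(\x) = A\f(\x) - \p(\x)$, so Step 3 of the algorithm reads
  \begin{equation}
    \label{eq:identity}
    J\x_{k+1} = A \sum_{j \in W_k} \alpha_j^{(k)} \f(\x_j) - \sum_{j \in W_k} \alpha_j^{(k)} \p(\x_j).
  \end{equation}
  Taking norms and using \eqref{eq:gain}, \eqref{eq:remainder} and $\|A\|\eta_k \leq 1$, we get
  \begin{equation}
    \label{eq:recurrence}
    d_{k+1} \leq \|A\|\eta_k\, d_k + (1 + M_\alpha)\,\varepsilon \max_{j \in W_k} d_j.
  \end{equation}
  Here $\|A\|\eta_k \leq \tau$ for $k \geq 1$.
  Also $(1 + M_\alpha)\varepsilon \leq \zeta$, because the four factors in \eqref{eq:zeta}
  are at least $1$, $1$, $1 + M_\alpha$ and $\varepsilon$, respectively.

  Let $C := \max\{d_0, d_1/q\}$.
  If $k \geq 1$ and $d_j \leq Cq^j$ for all $j \leq k$, then \eqref{eq:recurrence} and \eqref{eq:q} give
  \begin{equation}
    \label{eq:induction}
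    d_{k+1} \leq C\big(\tau q^k + \zeta q^{k-m}\big) = Cq^{k+1}.
  \end{equation}
  Thus $d_k \leq Cq^k$ for all $k$.
  As $\|\f(\x_k)\| \leq (1+\varepsilon)d_k$ and $\|\x_k\| \leq \|J^{-1}\| d_k$,
  this proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
  An induction on $\|\f(\x_k)\|$ needs a bound for the error in terms of the residual.
  In \cite{LingXL2025} this comes from the two-sided estimate of Lemma 2.1,
  which is applied to $\z_k$, to each stored iterate and to $\x_0$.
  The cheaper bound $\|\x - \x^*\| \leq \|\f(\x)\|/(1-\theta)$ of \cite{TothK2015,BianL2026}
  does not lead to \eqref{eq:zeta}:
  for $A = -\theta I$ we have $\kappa(J) = 1$ and $\|J^{-1}\| < 1$,
  while $1/(1-\theta)$ can be arbitrarily large.
  In the proof above, this step has become the inequality $\|\x\| \leq \|J^{-1}\|\|J\x\|$.
  The point $\z_k$ does not occur, and \eqref{eq:identity} contains no remainder at $\x_{k+1}$.
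\end{remark}

\begin{remark}
  \label{rem:zeta0}
  The proof uses \eqref{eq:zeta} only through $(1+M_\alpha)\varepsilon \leq \zeta$.
  Theorem \ref{th:main} therefore holds with $\zeta$ replaced,
  both in the hypothesis and in \eqref{eq:q}, by the smaller number
  \[
    \zeta_0 := (1 + M_\alpha) H_\nu \|J^{-1}\| \|\x_0 - \x^*\|^\nu,
  \]
  which contains neither the condition number nor the factor $\nu^{-1-\nu}$.
  One may also take $r = \hat r_\nu$ and drop the restriction $\hat r_\nu \leq r_\nu$.
\end{remark}

\begin{remark}
  The proof in \cite{LingXL2025} passes through the bound $\|\f(\x_k)\| \leq q^k\|\f(\x_0)\|$.
  This is not part of the theorem, but it too follows from \eqref{eq:identity}
  when the step $k = 0$ is counted in $\bar\eta$, so that $\tau = \theta$.
  Indeed, $(2+\nu)^\nu \nu^{-1-\nu} \geq 3^\nu/\nu \geq 2$,
  so $2(1+M_\alpha)\varepsilon \leq \zeta < 1$,
  and $d_j \leq \|\f(\x_j)\| + \varepsilon d_j$ gives $d_j \leq 2\|\f(\x_j)\|$.
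  By \eqref{eq:ball} and the first inequality in \eqref{eq:remainder},
  $\|\p(\x_{k+1})\| \leq \varepsilon \max_{j \in W_k} d_j$.
  Adding $\p(\x_{k+1})$ to both sides of \eqref{eq:identity} now yields
  \[
    \|\f(\x_{k+1})\| \leq \tau\|\f(\x_k)\| + \zeta \max_{j \in W_k}\|\f(\x_j)\|, \qquad k \geq 0.
  \]
  The induction \eqref{eq:induction} then applies to the residuals,
  starting at $k=0$ with $C = \|\f(\x_0)\|$.
\end{remark}

\subsection{Asymptotic rate and large weights}

We keep the notation of the proof, including $\x^* = \zero$.
Given (i) and $\|A\| < 1$, the derivation of \eqref{eq:recurrence} is valid
for any $k$ and any $\varepsilon$ such that $\|\p(\x_j)\| \leq \varepsilon d_j$ for all $j \in W_k$.
Two other choices of $\varepsilon$ give two extensions.

The first replaces $q$ by a number that does not deteriorate as the depth grows.
With $\theta$ in place of $\sigma$, the bound and the limiting argument are known;
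see \cite{Kelley2018,ChenK2019} and \cite[Theorem 2.10]{BianL2026}.

\begin{corollary}
  \label{cor:asymptotic}
  Suppose that \textup{(i)} holds and that the iterates converge to a solution $\x^*$
  with $\|\g'(\x^*)\| < 1$.
  Then the errors and the residuals have R-factor at most
  \[
    \sigma := \|\g'(\x^*)\| \limsup_{k\to\infty} \eta_k.
  \]
  In particular, \eqref{eq:rate} in Theorem $\ref{th:main}$ holds with
  $\sigma \leq \tau < q$ in place of $q$.
\end{corollary}

\begin{proof}
  The matrix $J = A - I$ is nonsingular because $\|A\| < 1$.
  Fix $\sigma < s < t < 1$ and define $\varepsilon$ by $(1 + M_\alpha)\varepsilon = t^m(t - s)$.
  Since $\p(\x) = o(\|\x\|)$ and $\x_k \to \zero$, there is $k_0$ such that
  $\|\p(\x_k)\| \leq \varepsilon d_k$ and $\|A\|\eta_k \leq s$ for $k \geq k_0$.
  Choose $C$ so that $d_j \leq Ct^j$ for $j \leq k_0 + m$.
  For $k \geq k_0 + m$, inequality \eqref{eq:recurrence} gives inductively
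  $d_{k+1} \leq C\big(st^k + t^m(t-s)t^{k-m}\big) = Ct^{k+1}$.
  Both R-factors are therefore at most $t$, and $t$ can be taken arbitrarily close to $\sigma$.
\end{proof}

The second dispenses with the condition $\theta M_\alpha \leq 1$,
which allows only very small negative weights when $\theta$ is close to $1$.
It uses the factor $\kappa(J)^\nu$ in \eqref{eq:zeta}, which we discarded above.

\begin{corollary}
  \label{cor:large}
  In Theorem $\ref{th:main}$, replace the conditions $\x_0 \in \ball(\x^*,r)$
  and $\theta M_\alpha \leq 1$ by $\kappa(J)\|\x_0 - \x^*\| < \hat r_\nu$.
  Then the iterates remain in $\ball(\x^*,\hat r_\nu)$ and satisfy \eqref{eq:rate}.
\end{corollary}

\begin{proof}
  Put $U := \|J\|\|\x_0\|$ and $\varepsilon := H_\nu\|J^{-1}\|\big(\kappa(J)\|\x_0\|\big)^\nu$.
  We still have $(1 + M_\alpha)\varepsilon \leq \zeta$.
  If $d_j \leq U$, then $\|\x_j\| \leq \kappa(J)\|\x_0\| < \hat r_\nu$,
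  and hence $\|\p(\x_j)\| \leq \varepsilon d_j$ as in \eqref{eq:remainder}.
  Now $d_0, d_1 \leq U$ because $\|\x_1\| \leq \theta\|\x_0\|$.
  If $k \geq 1$ and $d_0,\ldots,d_k \leq U$, then \eqref{eq:recurrence} applies
  and gives $d_{k+1} \leq (\tau + \zeta)U \leq U$.
  So the iterates remain in the ball, \eqref{eq:recurrence} holds at every step,
  and \eqref{eq:induction} finishes the proof as before.
\end{proof}

\section{Application}
\label{sec:app}

We compare the constants on the convection-diffusion-reaction problem of
\cite[Subsection 4.2]{LingXL2025}, in the Euclidean norm. The fixed-point map is
\[
  \g(\uu) = h^2 K^{-1}\big(\lambda |\uu|^\nu \uu + \bm{\psi}\big), \qquad
  \g'(\uu) = (1+\nu)\lambda h^2 K^{-1} \operatorname{diag}(|\uu|^\nu),
\]
with powers and products of vectors taken componentwise.
The vector $\bm\psi$ is chosen so that there is a solution with $\|\uu^*\|_\infty \leq 1$.
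The symmetric part of $K$ is the five-point matrix on the unit square with mesh size $h$,
so $\|K^{-1}\| \leq 1/\big(8\sin^2(\pi h/2)\big)$.

Take $\nu = 1/2$, $\lambda = 3/2$ and $h = 1/128$.
Then $h^2\|K^{-1}\| < 0.051$, so we may use $H_\nu = 0.115$,
and $\|\g'(\uu)\| \leq 0.115\,\|\uu\|_\infty^{1/2}$.
It follows that $\|\g'(\uu^*)\| \leq 0.115$, that $\|J^{-1}\| \leq 1/0.885$,
and that $\theta = 0.138$ is a contraction factor on $\ball(\uu^*,0.44)$.
In the runs reported in \cite{LingXL2025} with $\|\uu_0 - \uu^*\| = 0.1$,
the weights obey (i) with $M_\alpha = 1.15$, and we assume this bound. Then
\[
  \zeta_0 \leq \frac{2.15 \cdot 0.115 \cdot \sqrt{0.1}}{0.885} < 0.089,
\]
against reported values of $\zeta$ between $0.44$ and $0.47$ for $m = 1,3,5$.
Table \ref{tab:factors} lists the resulting bounds, with $\bar\eta = 1$.
They improve on those of \cite{LingXL2025}, although they remain well above the observed factors.

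\begin{table}[ht]
  \centering
  \caption{Upper bounds for the R-factor, and the values observed in \cite{LingXL2025}.}
  \label{tab:factors}
  \begin{tabular}{ccccc}
    \toprule
    $m$ & $q$ in \cite{LingXL2025} & Remark \ref{rem:zeta0}
        & Corollary \ref{cor:asymptotic} & Observed \\
    \midrule
    1 & 0.7394 & 0.38 & 0.115 & 0.0168 \\
    3 & 0.8589 & 0.59 & 0.115 & 0.0102 \\
    5 & 0.9022 & 0.70 & 0.115 & 0.0098 \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

When the error is measured in the norm $\|\f'(\x^*)\,\cdot\,\|$,
the rate in the theorem of Ling, Xiong and Liang follows from the mean value inequality,
identity \eqref{eq:identity} and a scalar induction.
The same recurrence \eqref{eq:recurrence} gives the smaller constant $\zeta_0$,
the asymptotic bound $\|\g'(\x^*)\|\limsup_k \eta_k$,
and a version of the theorem without the condition $\theta M_\alpha \leq 1$.
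As in \cite{LingXL2025}, the boundedness of the weights is a hypothesis throughout.

\begin{thebibliography}{99}

\bibitem{Anderson1965}
{\sc D.~G. Anderson}, {\em Iterative procedures for nonlinear integral equations},
J. ACM, 12 (1965), pp.~547--560.

\bibitem{BianL2026}
{\sc W.~Bian and Z.~Li}, {\em A nonmonotone globalization framework for Anderson
acceleration for contractive and nonexpansive fixed point problems},
arXiv:2609.28950, 2026.

\bibitem{ChenK2019}
{\sc X.~Chen and C.~T. Kelley}, {\em Convergence of the EDIIS algorithm for nonlinear equations},
SIAM J. Sci. Comput., 41 (2019), pp.~A365--A379.

\bibitem{DemboES1982}
{\sc R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug}, {\em Inexact Newton methods},
SIAM J. Numer. Anal., 19 (1982), pp.~400--408.

\bibitem{EvansPRX2020}
{\sc C.~Evans, S.~Pollock, L.~G. Rebholz, and M.~Xiao}, {\em A proof that Anderson
acceleration improves the convergence rate in linearly converging fixed-point methods
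(but not in those converging quadratically)},
SIAM J. Numer. Anal., 58 (2020), pp.~788--810.

\bibitem{Kelley2018}
{\sc C.~T. Kelley}, {\em Numerical methods for nonlinear equations},
Acta Numer., 27 (2018), pp.~207--287.

\bibitem{LermanZ2026}
{\sc G.~Lerman and T.~Zhang}, {\em When windowed Anderson acceleration converges faster},
arXiv:2610.30073, 2026.

\bibitem{LingXL2025}
{\sc Y.~Ling, Z.~Xiong, and J.~Liang}, {\em Convergence analysis of Anderson acceleration
for nonlinear equations with H\"older continuous derivatives},
arXiv:2507.15322, 2025.

\bibitem{LizF2002}
{\sc E.~Liz and J.~B. Ferreiro}, {\em A note on the global stability of generalized
difference equations}, Appl. Math. Lett., 15 (2002), pp.~655--659.

\bibitem{PollockR2021}
{\sc S.~Pollock and L.~G. Rebholz}, {\em Anderson acceleration for contractive and
noncontractive operators}, IMA J. Numer. Anal., 41 (2021), pp.~2841--2872.

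\bibitem{PollockRX2019}
{\sc S.~Pollock, L.~G. Rebholz, and M.~Xiao}, {\em Anderson-accelerated convergence of
Picard iterations for incompressible Navier--Stokes equations},
SIAM J. Numer. Anal., 57 (2019), pp.~615--637.

\bibitem{QuartzLD2026}
{\sc T.~Quartz, J.~Liu, and H.~De~Sterck}, {\em On the global convergence of Anderson
acceleration}, arXiv:2612.02735, 2026.

\bibitem{TothK2015}
{\sc A.~Toth and C.~T. Kelley}, {\em Convergence analysis for Anderson acceleration},
SIAM J. Numer. Anal., 53 (2015), pp.~805--819.

\end{thebibliography}

\end{document}
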